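# The price of heterogeneous links in differentially private federated dimension reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sliced inverse regression averages private slice means, which can cancel when clients differ. We allow every client its own unknown link. The clients share only a one-dimensional reduction subspace of a standard Gaussian covariate in $\mathbb R^p$. The response has a fixed number $H\ge3$ of slices, and each link is detectable by inverse moments of order at most $k$. Each client holds $n$ records and sends one $(\epsilon,\delta)$-differentially private message, which may depend on earlier messages. We take $1/p\le\epsilon<1$ and $\delta$ a sufficiently small inverse power of $p$, and bound, up to logarithms, the number of clients needed for a fixed accuracy.

For $2\le n\le p/200$ and $k=1$, this number is $p^2/(n^2\epsilon^2)$, as for a common known link. For $k\ge2$, a common known link needs $p^{k/2+1}/(n^2\epsilon^2)$ clients. Heterogeneous links need $p^{k+1}/(n^3\epsilon^2)$ when $n\epsilon^2=O(1)$; otherwise our bounds differ by the factor $1+n\epsilon^2$. Once $n$ exceeds a constant multiple of $p$, both heterogeneity and $k$ cease to affect the rate. Then $1+p^2/(n^2\epsilon^2)$ clients are necessary, and they suffice for a one-shot protocol based on exhaustive search.

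## 1 Introduction

Hospitals may agree on which combination of measurements matters and still disagree on how it affects an outcome. Treatment rules, grading conventions and patient mix all change the link between an index and a response. Sufficient dimension reduction (SDR) suits this situation, because it looks for a direction $\beta$ with
$$Y\perp\!\!\!\perp X\mid\beta^TX$$
and leaves the link unspecified.

If the server is not trusted, each upload must also protect individual records. A mechanism $Q$ is $(\epsilon,\delta)$-differentially private if
$$Q(A\mid\mathcal D)\le e^\epsilon Q(A\mid\mathcal D')+\delta$$
for every measurable $A$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. He, Zhang and Chen (2023) combined this requirement with sliced inverse regression (SIR; Li, 1991). They established consistency for identically distributed clients, and named two directions for further work: heterogeneous clients, and SDR methods beyond SIR. We show that the two questions interact strongly. An example explains why averaging is not enough.

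**Example 1 (Links that cancel).** Fix $k\ge1$ and $H\ge3$. Let
$$a(z)=c_0e^{z^2/2}\frac{d^k}{dz^k}e^{-z^2},$$
with $c_0>0$ chosen so that $\sup|a|=1/2$. This function has bounded derivatives. By integration by parts, it is orthogonal under $N(0,1)$ to all polynomials of degree below $k$, but not to $z^k$. A client with phase $\theta$ observes $X\sim N(0,I_p)$ and $Y\in\{1,\dots,H\}$, where
$$\mathrm{pr}(Y=h\mid X)=H^{-1}\{1+a(\beta^TX)c_\theta(h)\},\qquad c_\theta(h)=\cos(\theta-2\pi h/H).\tag{1}$$
All phases give the same SDR subspace and the same signal strength. Yet if the phases are uniform, $Y$ is independent of $X$ in the pooled population. The information about $\beta$ lies entirely in the dependence between records of the same client.

We ask how many private clients are needed to recover $\mathrm{span}(\beta)$. Our results assume Gaussian covariates, a single index and one message per client; see Conditions 1–3. Logarithmic factors are ignored in this summary.

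First, we quantify heterogeneity for high-dimensional clients, $2\le n\le p/200$. It costs nothing for links that SIR can detect. For order $k\ge2$ and $n\epsilon^2=O(1)$, it multiplies the number of clients by $p^{k/2}/n$. With bounded $n$, heterogeneous links of order $k$ are therefore as hard as a common link of order $2k$. Earlier optimality results concern centralized private SIR (Xia, Zhang and Cai, 2024), or federated problems in which a private client contributes information of order $n^2\epsilon^2$ (Cai, Chakraborty and Vuursteen, 2024; Auddy, Peng and Paul, 2026). Here the local sample size enters through $n^3$. Li et al. (2026) study heterogeneous distributed SDR with prediction as the goal.

Second, we prove lower bounds for all sequentially interactive protocols, with no limit on computation or message length. The first informative order of a link is the generative exponent of Damian et al. (2024). They showed that, for $k\ge2$, statistical query and low-degree methods need about $p^{k/2}$ pooled samples; see also Joshi et al. (2025). The closest unconditional bounds that we know in the literature are those of Dudeja and Hsu (2024), who treat tensor PCA and related homogeneous problems under communication and memory constraints. Our bounds allow each client a number of records proportional to $p$ at constant signal strength. For a common link they are sharp throughout our range of $\epsilon$.

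Third, we show that these costs vanish when $n\ge Cp$. For $k\ge3$, the required number of clients falls by a power of $p$ when the local sample size grows by a constant factor. The protocol is one-shot, and it works even when $n\epsilon\ll p$, where no single client can release a useful estimate.

We write $[H]=\{1,\dots,H\}$. The unit sphere of $\mathbb R^p$ is $\mathbb S$, and $\sigma$ is its uniform probability measure. The map $\Pi_R$ projects onto the centered Euclidean ball of radius $R$. The monic Hermite polynomials are $\mathrm{He}_j$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line and depend only on the fixed quantities $k,H,\lambda,\alpha$ defined below.

## 2 Problem Formulation

### 2.1 Preliminaries

The $l_2$-sensitivity of a statistic is the largest Euclidean change caused by replacing one record.

**Property 1 (Gaussian mechanism; Dwork and Roth, 2014, Theorem A.1).** Let $0<\epsilon<1$. Adding $N(0,\tau^2I_p)$ noise with $\tau=2\Delta\{\log(1.25/\delta)\}^{1/2}/\epsilon$ to a statistic of sensitivity at most $\Delta$ is $(\epsilon,\delta)$-differentially private.

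Let $P(x)=\langle A,x^{\otimes j}\rangle$ be a homogeneous polynomial, with $A$ a symmetric tensor. Write ${:}P{:}$ for its projection onto the $j$th Hermite chaos. For instance, ${:}\|x\|^2{:}=\|x\|^2-p$.

**Property 2 (Janson, 1997).** For $X\sim N(0,I_p)$, $\beta\in\mathbb S$ and $q\ge2$,
$$E({:}P{:}\mid\beta^TX)=P(\beta)\mathrm{He}_j(\beta^TX),\qquad\|{:}P{:}\|_2^2=j!\|A\|^2,\qquad\|{:}P{:}\|_q\le(q-1)^{j/2}\|{:}P{:}\|_2.$$

A link is a measurable map $\pi=(\pi_1,\dots,\pi_H)$ from $\mathbb R$ to the probability simplex, with $\mathrm{pr}(Y=h\mid X)=\pi_h(\beta^TX)$. Its inverse moments are
$$\zeta_{jh}(\pi)=E\{\mathrm{He}_j(G)\pi_h(G)\},\qquad G\sim N(0,1).$$
Property 2 gives
$$E\{1(Y=h)\,{:}P{:}(X)\}=\zeta_{jh}P(\beta).\tag{2}$$
The case $j=1$ gives the slice means of SIR. The case $j=2$ gives the second moments used by sliced average variance estimation.

### 2.2 Heterogeneous links in a federated paradigm

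There are $K$ clients with $n$ records each, and client $l$ has link $\pi^{(l)}$. In a *protocol*, the clients speak once each, in order. The message $Z_l$ lies in a standard Borel space. It may depend on the data of client $l$, on $Z_1,\dots,Z_{l-1}$, and on public randomness. For every value of the latter two, it must be $(\epsilon,\delta)$-differentially private in the client's data. A protocol is *one-shot* if no message depends on earlier ones.

The server returns $\widehat\beta\in\mathbb S$ and incurs the projection loss
$$d^2(\widehat\beta,\beta)=\|\widehat\beta\widehat\beta^T-\beta\beta^T\|_F^2=2\{1-(\widehat\beta^T\beta)^2\}.$$
Fix $\alpha\in(0,1]$, and define the class of links of order at most $k$ by
$$\mathcal F=\Big\{\pi:\sum_{j\in[k]}\sum_{h\in[H]}\zeta_{jh}(\pi)^2\ge\lambda\Big\}.$$

**Definition 1.** $K_{\rm het}$ is the least $K\ge1$ for which a single protocol has $Ed^2\le\alpha$ for all $\beta\in\mathbb S$ and all $\pi^{(1)},\dots,\pi^{(K)}\in\mathcal F$. $K_{\rm hom}$ is the corresponding number when all clients have the same known link, maximized over that link in $\mathcal F$.

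Clearly $K_{\rm hom}\le K_{\rm het}$.

## 3 Estimation with differential privacy

### 3.1 High-dimensional clients: paired inverse moments

Multiplying two independent local estimates squares the unknown coefficient $\zeta_{jh}$, so that clients cannot cancel. This device appears in Kong et al. (2020) and Duchi et al. (2022). We combine it with partial traces (Hopkins et al., 2016; Damian et al., 2024) and noisy power iteration (Hardt and Price, 2014).

For $j\in[k]$, write $j=2b+o$ with $o\in\{0,1\}$, and put $b'=j-1-b$. For $w\in\mathbb S$, define a scalar and a vector polynomial of degree $j$:
$$s_j=p^{-b/2}\,{:}\|x\|^{2b}(w^Tx)^o{:},\qquad v_j=p^{-b'/2}\,{:}\|x\|^{2b'}(w^Tx)^{1-o}x{:}.$$
Set $R_0=(\log p)^{k+1}$ and $\mu=\min\{n^{-1/2},p^{-(k-1)/2}\}$.

**Algorithm 1 (Paired inverse moments).** Draw $w\sim\sigma$. Repeat the following steps $T$ times, each time with $K_0$ new clients, and return the final $w$.

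1. Each client takes disjoint index sets $I_1,I_2$ of size $n_0=\lfloor n/2\rfloor$ and computes
$$\widehat s_{jh}=\Pi_{R_0/\sqrt n}\Big\{\frac{\mu p^{(j-1)/2}}{n_0}\sum_{i\in I_1}1(Y_i=h)\Pi_{R_0}s_j(X_i)\Big\},$$
$$\widehat v_{jh}=\Pi_{R_0\sqrt{p/n}}\Big\{\frac1{n_0}\sum_{i\in I_2}1(Y_i=h)\Pi_{R_0\sqrt p}v_j(X_i)\Big\}.$$
2. It uploads $F=\sum_{j,h}\widehat s_{jh}\widehat v_{jh}$ through the Gaussian mechanism.
3. The server replaces $w$ by the normalized average of the uploads.

**Proposition 1.** *For every $w$, the sensitivity of $F$ in Algorithm 1 is at most $6kHR_0^2\sqrt p/n^{3/2}$.*

**Remark 1.** Noise is added after the multiplication. The factor $n^{-3/2}$ in the sensitivity is the source of $n^3$ in Theorem 1.

### 3.2 Low-dimensional clients: a smoothed maximizer

A client with $n\ge Cp$ can locate $\pm\beta$ by maximizing the even function
$$A_{\mathcal D}(v)=\sum_{j\in[k]}\sum_{h\in[H]}\Big|\frac1n\sum_{i=1}^n1(Y_i=h)\Pi_R\mathrm{He}_j(v^TX_i)\Big|.$$
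However, the maximizer can jump when one record changes, and different clients may choose opposite signs. We handle both problems with a perturbed maximizer of the kind studied by Berthet et al. (2020), making part of the perturbation public.

**Algorithm 2 (Smoothed maximizer).** Draw a public vector $w_0\sim N(0,I_p)$.

1. Each client defines $\widehat v(w)\in\arg\max_{v\in\mathbb S}\{A_{\mathcal D}(v)+\varkappa v^Tw\}$.
2. It uploads $F=E_\xi\widehat v(w_0+\xi)$, where $\xi\sim N(0,I_p)$, through the Gaussian mechanism.
3. The server returns the normalized average.

**Proposition 2.** *For every $w_0$, the sensitivity of $F$ in Algorithm 2 is at most $2kR/(n\varkappa)$.*

**Remark 2.** We take $R$ constant and $\varkappa\asymp p^{-1/2}$. The sensitivity is then of order $\sqrt p/n$, the same as for a truncated slice mean. Algorithm 1 runs in polynomial time for fixed $k$; we make no such claim for Algorithm 2.

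## 4 Theoretical analysis

**Condition 1.** All records are independent. At client $l$, $X\sim N(0,I_p)$ and $\mathrm{pr}(Y=h\mid X)=\pi^{(l)}_h(\beta^TX)$, with $\pi^{(l)}\in\mathcal F$.

**Condition 2.** The constants $k\ge1$, $H\ge3$ and $\lambda\in(0,\lambda_0]$ are fixed, where $\lambda_0=[E\{a(G)\mathrm{He}_k(G)\}]^2/(2H)$.

**Condition 3.** The dimension $p$ exceeds a sufficiently large constant, $1/p\le\epsilon<1$, and $e^{-p}\le\delta\le p^{-3k-7}$.

The links need not be smooth. Condition 2 ensures that $\mathcal F$ contains the family (1). Write $\Lambda=(\log p)^C\log(1/\delta)$.

**Theorem 1 (Heterogeneous links).** *Under Conditions 1–3, $K_{\rm het}=\infty$ if $n=1$. If $2\le n\le p/200$, then*
$$c\Big\{\frac{p^2}{n^2\epsilon^2}+\frac{p^{k+1}}{n^3\epsilon^2(1+n\epsilon^2)\log^2p}\Big\}\le K_{\rm het}\le\Lambda\Big\{\frac{p^2}{n^2\epsilon^2}+\frac{p^{k+1}}{n^3\epsilon^2}\Big\}.$$
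*Algorithm 1 attains the upper bound in $O(\log p)$ rounds.*

The bounds agree up to $\Lambda$ when $k=1$. They also agree for every $k$ when $n\epsilon^2$ is at most polylogarithmic in $p$. The next theorem supplies the benchmark, and a second lower bound on $K_{\rm het}$.

**Theorem 2 (A common link).** *Under Conditions 1–3, if $1\le n\le p/200$, then*
$$c\,\frac{p^{\max(2,\,k/2+1)}}{n^2\epsilon^2}\le K_{\rm hom}\le\Lambda\,\frac{p^{\max(2,\,k/2+1)}}{n^2\epsilon^2}.$$

**Theorem 3 (Low-dimensional clients).** *Under Conditions 1–3, if $n\ge Cp$ for a sufficiently large $C$, then*
$$c\Big(1+\frac{p^2}{n^2\epsilon^2}\Big)\le K_{\rm hom}\le K_{\rm het}\le1+\frac{Cp^2\log(1/\delta)}{n^2\epsilon^2}.$$
*The one-shot Algorithm 2 attains the upper bound.*

Thus, for $k\ge3$, at least $cp^{k/2-1}/\epsilon^2$ clients are needed at $n=\lfloor p/200\rfloor$. At $n=\lceil Cp\rceil$, only $C\log(1/\delta)/\epsilon^2$ are needed.

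The lower bounds use $\beta\sim\sigma$ and the links (1). In the *homogeneous experiment* every phase is zero. In the *heterogeneous experiment* the phases are independent, uniform and unobserved.

For one private message, let $J(\beta)$ be the trace of its Fisher information about $\beta\in\mathbb S$, with the phase integrated out. Interaction lets the server adapt a mechanism to its current knowledge. We therefore define, in either experiment,
$$\mathcal J(B)=\sup\int gJ\,d\sigma,$$
where the supremum runs over all private mechanisms and all $g$ with $0\le g\le e^B$ and $\int g\,d\sigma\le1$.

**Lemma 1.** *In either experiment, every protocol satisfies, for $B\ge2$,*
$$\mathrm{pr}(|\widehat\beta^T\beta|\ge1/2)\le\frac{4K\mathcal J(B)}{(p-1)B}+Ke^{-B/2}+2e^{B-p/8}.$$

**Lemma 2.** *Under Conditions 1–3:*

*(i) $\mathcal J_{\rm hom}(B)\le Cn^2\epsilon^2$ for all $n$ and $B$.*

*(ii) If $k\ge2$ and $n\le p/200$, then $\mathcal J_{\rm hom}(\sqrt p)\le Cn^2\epsilon^2p^{-(k-1)/2}$.*

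*(iii) If $k\ge2$ and $2\le n\le p/200$, then $\mathcal J_{\rm het}(\sqrt p)\le Cn^3\epsilon^2(1+n\epsilon^2)(\log p)^2p^{-(2k-1)/2}$.*

The replacement of $k$ by $2k$ in part (iii) comes from an integration by parts in the hidden phase.

## 5 Discussion

In this model, the cost of heterogeneity depends on both the order of the links and the local sample size. For links that SIR detects, two records per client and logarithmically many rounds remove it. For higher-order links it can be a power of $p$, and it disappears when $n\ge Cp$.

One gap remains in Theorem 1. For $k\ge2$ and $n\epsilon^2\gg1$, its bounds differ by the factor $n\epsilon^2$ in addition to logarithms. We expect the upper bound to be correct, but have not proved it. We also do not locate the transition within $p/200<n<Cp$. Several indices, unknown or client-specific covariances, and repeated messages from one client are outside our results.

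## Supplementary material

### S.1 Upper bounds for high-dimensional clients

**Proof of Proposition 1.** Projections are nonexpansive and $\mu p^{(j-1)/2}\le1$. A record in $I_1$ changes each product by at most $(2R_0/n_0)R_0\sqrt{p/n}$. A record in $I_2$ changes it by at most $(R_0/\sqrt n)(2R_0\sqrt p/n_0)$. Sum over $j,h$ and use $n_0\ge n/3$. ∎

**The iteration.** Put $\eta=\alpha/10$, $T=\lceil\log_2(\sqrt p/\eta)\rceil+2$ and $\gamma^2=\eta^3/T$. In a given round, let $t=w^T\beta$, let $U$ be the average upload, and let $U_\perp$ be its component orthogonal to $\beta$. Suppose that, for some $\nu>0$ and conditionally on any past with $|t|\ge\eta/\sqrt p$,
$$|E\beta^TU|\ge\nu|t|,\qquad\mathrm{var}(\beta^TU)\le\gamma^2\nu^2t^2,\qquad E\|U_\perp\|^2\le\gamma^2\nu^2.\tag{3}$$
By Chebyshev's and Markov's inequalities, $|\beta^TU|\ge\nu|t|/2$ and $\|U_\perp\|\le\eta\nu$, except with probability $4\gamma^2+\gamma^2/\eta^2\le2\eta/T$. The new angle then has cotangent at least $|t|/(2\eta)\ge4|t|$. Hence the new overlap is at least $\min(2|t|,2^{-1/2})$.

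The initial overlap is at least $\eta/\sqrt p$ except with probability $\eta$. So, except with probability $3\eta$, the overlap reaches $2^{-1/2}$ before the last round, and the final loss is at most $16\eta^2$. Therefore $Ed^2\le6\eta+16\eta^2\le0.76\alpha$.

**Truncation.** By Property 2, $s_j$ and $e^Tv_j$, for any unit vector $e$, have $L^q$ norm at most $Cq^{k/2}$. By the Marcinkiewicz–Zygmund inequality, their centered slice averages have $L^q$ norm at most $Cq^{(k+1)/2}/\sqrt n$. The corresponding bounds for Euclidean norms carry an extra factor $\sqrt p$.

By (2), the weighted scalar averages have means $O(n^{-1/2})$: use $\mu\le n^{-1/2}$ when $j=1$, and $b\ge1$ with $n\le p$ otherwise. The vector averages have means of norm $O(1)$. Taking $q=c\log^2p$ shows that a given client truncates anything with probability at most $e^{-c\log^2p}$.

We use only polynomially many clients, since $\log(1/\delta)\le p$ and $\epsilon\ge1/p$. Removing all truncations therefore changes the risk by $o(1)$, and we analyze the untruncated protocol.

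**Upper bound in Theorem 1.** Independence of the two halves and (2) give
$$EF=\mu\Big(\sum_{j,h}\zeta_{jh}^2\Big)t\beta.$$
The coefficient in parentheses is at least $\lambda$ at every client, so we take $\nu=\lambda\mu$.

Since $E\widehat s_{jh}^2\le C/n$, we have $E(e^TF)^2\le C/n^2$ for unit $e\perp\beta$. Also,
$$\mathrm{var}(\widehat s_{jh}\beta^T\widehat v_{jh})\le C/n^2+\mathrm{var}(\widehat s_{jh})(E\beta^T\widehat v_{jh})^2.$$
The last term is at most $C\mu^2/n$ for $j=1$, $C\mu^2pt^2/n$ for $j=2$, and $C/(np)$ for $j\ge3$.

The noise variance satisfies $\tau^2\asymp R_0^4p\log(1/\delta)/(n^3\epsilon^2)$ and $\tau^2\ge p/n^3\ge n^{-2}$. Consequently
$$E\|U_\perp\|^2\le\frac{Cp\tau^2}{K_0},\qquad\mathrm{var}(\beta^TU)\le\frac C{K_0}\Big\{\tau^2+\frac{\mu^2(1+pt^2)}n\Big\}.$$
Because $p\tau^2/\mu^2\ge p/n$, the choice $K_0=\lceil Cp\tau^2/(\gamma\eta\nu)^2\rceil$ gives (3). As $\mu^{-2}=\max(n,p^{k-1})$, the total $TK_0$ obeys the stated bound. ∎

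**Upper bound in Theorem 2.** Choose $j\le k$ and $h$ with $\zeta_{jh}^2\ge\lambda/(kH)$. Each client privatizes the sample mean of $1(Y=h)\Pi_{R_0\sqrt p}v(X)$, where
$$v=p^{-b/2}\,{:}\|x\|^{2b}(w^Tx)^ux{:},\qquad2b+u+1=j.$$
Truncation can be removed as above. The mean is then $\zeta_{jh}p^{-b/2}t^u\beta$. Every directional variance of $U$ is at most $C\tau^2/K_0$, with $\tau^2\asymp R_0^2p\log(1/\delta)/(n^2\epsilon^2)$. Take $K_0=\lceil Cp\tau^2/(\gamma\eta\nu)^2\rceil$, with $\nu$ as follows.

- For $j=1$, use $u=0$ and $\nu=|\zeta_{jh}|$. Then (3) holds.
- For even $j$, use $u=1$ and $\nu=|\zeta_{jh}|p^{-(j-2)/4}$. Again (3) holds.
- For odd $j\ge3$, take $\nu=|\zeta_{jh}|p^{-(j-2)/4}$ and initialize with one round of $u=0$. That round satisfies (3) with $p^{-1/4}$ in place of $|t|$, so it yields overlap at least $p^{-1/4}$ except with probability $\eta$. Then use $u=2$, which satisfies (3) whenever $|t|\ge p^{-1/4}$.

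In each case $(T+1)K_0$ obeys the stated bound. ∎

### S.2 Upper bound for low-dimensional clients

**Proof of Proposition 2.** The function $M_{\mathcal D}(w)=\max_{v\in\mathbb S}\{A_{\mathcal D}(v)+\varkappa v^Tw\}$ is convex and Lipschitz, with gradient $\varkappa\widehat v(w)$ almost everywhere. Gaussian integration by parts gives
$$F=\varkappa^{-1}E_\xi\{M_{\mathcal D}(w_0+\xi)\xi\}.$$
Replacing a record changes $A_{\mathcal D}$, and hence $M_{\mathcal D}$, by at most $2kR/n$ uniformly. The claim follows from $E|e^T\xi|\le1$ for every unit $e$. ∎

**Upper bound in Theorem 3.** Let $\eta$ be a small constant. Put $\Delta=\sqrt\lambda\eta^2/8$ and $\varkappa=\Delta\eta/\sqrt{2p}$. For a given client, define
$$A^*(v)=\sum_{j,h}|\zeta_{jh}||v^T\beta|^j,\qquad\text{so that}\qquad A^*(\beta)-A^*(v)\ge\sqrt\lambda(1-|v^T\beta|).$$
Choose $R$ with $H\sum_{j\le k}E|\mathrm{He}_j(G)-\Pi_R\mathrm{He}_j(G)|\le\Delta/2$.

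The clipped polynomials are bounded and Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991) bound the expected supremum over $v$ of each centered empirical average by $C_R\sqrt{p/n}$. Together with (2), this shows that for $n\ge Cp$ we have $\sup_v|A_{\mathcal D}-A^*|\le\Delta$ except with probability $\eta$.

The vector $w=w_0+\xi$ is $N(0,2I_p)$ and independent of the data. It satisfies $\varkappa\|w\|\le\Delta$ except with probability $\eta^2$. On these two events $A^*(\widehat v)\ge A^*(\beta)-4\Delta$, so $\widehat v$ is within $\eta$ of $\beta$ or of $-\beta$.

It remains to identify the sign. Let $M_+(w)$ be the maximum of the perturbed objective over the cap $\|v-\beta\|\le\eta$. Since $A_{\mathcal D}$ is even, the maximum over the opposite cap is $M_+(-w)$. The function $M_+(w)-\varkappa\beta^Tw$ is $\varkappa\eta$-Lipschitz. Therefore
$$D(w)=\frac{M_+(w)-M_+(-w)}{2\varkappa}-\beta^Tw$$
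is odd and $\eta$-Lipschitz, and the Gaussian Poincaré inequality gives $ED^2\le2\eta^2$.

The winning cap has the sign of $\beta^Tw$ unless $|\beta^Tw|\le|D|$. Splitting at the level $\eta^{2/3}$ bounds the probability of this event by $C\eta^{2/3}$. Hence
$$E\|\widehat v(w)-\mathrm{sign}(\beta^Tw)\beta\|\le C\eta^{2/3}.$$

Let $u=E_\xi\,\mathrm{sign}\{\beta^T(w_0+\xi)\}$. This variable is uniform on $[-1,1]$ and is the same for all clients. By Jensen's inequality, $E\|F-u\beta\|\le C\eta^{2/3}$ at each client. The same bound holds for the average upload once $K\ge p\tau^2/\eta^2$.

Splitting according to whether $|u|\le\eta^{1/3}$ gives $Ed^2\le C\eta^{1/3}$, with an absolute constant. Choose $\eta$ to make this at most $\alpha$. By Proposition 2, $p\tau^2/\eta^2\le Cp^2\log(1/\delta)/(n^2\epsilon^2)$. ∎

### S.3 Proof of Lemma 1

Adding Fisher informations over messages and converting the sum to an entropy bound is a familiar strategy; see Chen and Özgür (2024). The additional step here is a smooth cap on the posterior density.

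Integrals are with respect to $\sigma$, and gradients are spherical. For positive $f\in C^1(\mathbb S)$, put
$$\mathcal I(f)=\int\frac{\|\nabla f\|^2}f,\qquad\mathrm{Ent}(f)=\int f\log\frac f{\int f}.$$
We use the logarithmic Sobolev inequality $\mathrm{Ent}(f)\le\mathcal I(f)/\{2(p-1)\}$ (Mueller and Weissler, 1982). We also use the standard cap bound $\sigma(|v^T\beta|\ge1/2)\le2e^{-p/8}$.

Condition on the public randomness. Let $f_l$ be the posterior density after $l$ messages, and put $q_l=f_l/f_{l-1}$. These functions are positive and $C^1$. Differentiation under the integrals below is valid because $|a|\le1/2$ and $a'$ is bounded. Under the marginal law of the transcript, for each $\beta$,
$$E(q_l\mid\text{past})=1,\qquad E(\nabla q_l\mid\text{past})=0,\qquad E(\|\nabla q_l\|^2/q_l\mid\text{past})=J_l(\beta).\tag{4}$$
Here $J_l$ is the Fisher trace of the mechanism selected by the past.

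Starting from $g_0=1$, define
$$\tilde g_l=g_{l-1}q_l,\qquad\omega_l=(1+e^{-B}\tilde g_l)^{-1},\qquad g_l=\omega_l\tilde g_l,\qquad\chi_l=(1-\omega_l)\tilde g_l.$$
Thus $g_l$ is retained and $\chi_l$ is discarded. We have $g_l\le e^B$ and, by induction, $g_l\le\tilde g_l\le f_l$. By (4),
$$E\mathcal I(\tilde g_l)\le E\mathcal I(g_{l-1})+\mathcal J(B),\qquad1-E\int g_K=\sum_lE\int\chi_l.$$

Direct differentiation gives $\nabla\log g_l=\omega_l\nabla\log\tilde g_l$ and $\nabla\log\chi_l=(1+\omega_l)\nabla\log\tilde g_l$. Since $(1-\omega)(1+\omega)^2\le4(1-\omega^3)$ on $[0,1]$,
$$\mathcal I(\chi_l)\le4\{\mathcal I(\tilde g_l)-\mathcal I(g_l)\}.$$
Telescoping yields $\sum_lE\mathcal I(\chi_l)\le4K\mathcal J(B)$.

Because $\int\tilde g_l\le1$, Jensen's inequality gives $\mathrm{Ent}(\chi_l)\ge\int\chi_l\log\tilde g_l$. The bounds $\chi_l\le e^{-B}\tilde g_l^2$ and $y\log(1/y)\le1$, applied with $y=e^{-B/2}\tilde g_l$, give $\chi_l(B/2-\log\tilde g_l)\le e^{-B/2}\tilde g_l$. Therefore
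$$\frac B2\int\chi_l\le\frac{\mathcal I(\chi_l)}{2(p-1)}+e^{-B/2}.$$
Summing over $l$,
$$1-E\int g_K\le\frac{4K\mathcal J(B)}{(p-1)B}+Ke^{-B/2}.$$
Finally, the posterior probability of $|\widehat\beta^T\beta|\ge1/2$ is at most $\int(f_K-g_K)+2e^{B-p/8}$. ∎

### S.4 Three auxiliary lemmas

Let $P_0$ be the law under which $X\sim N(0,I_p)$ and $Y$ is independent and uniform on $[H]$. Write $E_0$ for expectation when all records are independent with this law. A record $W=(X,Y)$ from (1) has density
$$L_\beta(W)=1+a(\beta^TX)c_\theta(Y)$$
relative to $P_0$. For a collection of records, $L_\beta$ denotes the product of their densities.

Expand $a=\sum_{j\ge k}a_j\mathrm{He}_j/\sqrt{j!}$. Since $a'$ and $a''$ are bounded, $\sum j^2a_j^2<\infty$. From now on $t=\beta^T\beta'$. For one record and phases $\theta,\theta'$,
$$E_0(L_{\beta,\theta}L_{\beta',\theta'})=1+\kappa(t)\cos(\theta-\theta'),\qquad\kappa(t)=\tfrac12\sum_{j\ge k}a_j^2t^j,\qquad|\kappa(t)|\le|t|^k.\tag{5}$$
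For a weight $g$, write $\langle\!\langle\psi\rangle\!\rangle=\iint\psi\,g(\beta)g(\beta')\,d\sigma\,d\sigma$.

The first lemma controls overlaps by hypercontractivity, in the spirit of Klartag and Regev (2011).

**Lemma 3.** *If $0\le g\le e^{\sqrt p}$ and $\int g\le1$, then for every integer $m\ge0$,*
$$\langle\!\langle t^{2m}e^{pt^2/64}\rangle\!\rangle\le C(64m/p)^m,$$
*where $C$ is absolute and $0^0=1$.*

*Proof.* Replace $g$ by the larger function $g+1-\int g$. This is a probability density bounded by $e^A$, with $A=2\sqrt p$. Extend it to $\mathbb R^p$ by $g(x)=g(x/\|x\|)$.

For standard Gaussian vectors with correlation $\varrho\in(0,1)$, two-function hypercontractivity (O'Donnell, 2014, Chapter 11) states that $Ef_1(G)f_2(G')\le\|f_1\|_{1+\varrho}\|f_2\|_{1+\varrho}$. Hence $Eg(G)g(G')\le e^{2A\varrho}$. The density of $(G,G')$ relative to an independent pair is at least
$$\exp\Big\{\frac{2\varrho x^Tx'-\varrho^2\|x\|^2-\varrho^2\|x'\|^2}{2(1-\varrho^2)}\Big\}.$$
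Apply Jensen's inequality to the two radii. With $u=\varrho/(1-\varrho^2)\ge\varrho$ and $p_*=(E\|G\|)^2\ge p/2$, we obtain
$$\langle\!\langle e^{up_*t}\rangle\!\rangle\le e^{2Au+pu^2}\qquad(u>0).$$
Reflecting one copy of $g$ gives the same bound for $-t$. By Chernoff's method, $\sqrt p|t|\ge x$ has probability at most $2e^{-(x-8)_+^2/16}$. Thus $\langle\!\langle e^{pt^2/32}\rangle\!\rangle\le C$. Conclude with $(pt^2/64)^m\le m!\,e^{pt^2/64}$. ∎

The second lemma adapts the pairwise correlation argument for statistical queries (Feldman et al., 2017). Here the query may depend on further records drawn under the true $\beta$.

**Lemma 4.** *Let $k\ge2$, fix $\theta$, and let $V$ consist of at most $n$ records. Let $\Psi$ be a bounded measurable map from $\mathbb S$ to a separable Hilbert space. Suppose that a probability kernel $Q(dz\mid V)$ and operators $S(z,V)$ with $\|S\|_{HS}\le b$ do not depend on $\beta$. Then*
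$$\int g\,E_0\Big\{L_\beta(V)\int\|S\Psi(\beta)\|^2Q(dz\mid V)\Big\}d\sigma\le b^2\big\langle\!\big\langle\langle\Psi(\beta),\Psi(\beta')\rangle^2e^{nt^2}\big\rangle\!\big\rangle^{1/2}.$$

*Proof.* Put $N(V)=\int gL_\beta(V)\Psi(\beta)\otimes\Psi(\beta)\,d\sigma$. For fixed $(z,V)$, the integral over $\beta$ equals $\langle S^*S,N(V)\rangle\le b^2\|N(V)\|_{HS}$. By (5),
$$E_0\|N(V)\|_{HS}^2=\big\langle\!\big\langle\langle\Psi(\beta),\Psi(\beta')\rangle^2\{1+\kappa(t)\}^{|V|}\big\rangle\!\big\rangle.$$
Use Jensen's inequality and $0\le1+\kappa(t)\le e^{t^2}$. ∎

Write $\|\cdot\|_1$ for the total variation mass of a signed measure. Suppose that probability measures $Q,Q'$ satisfy the privacy inequality in both directions. Clipping the density of the absolutely continuous part of $Q$ with respect to $Q'$ gives a function $\varphi$ with
$$e^{-\epsilon}\le\varphi\le e^\epsilon,\qquad\|Q-\varphi Q'\|_1\le2\delta.\tag{6}$$
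Indeed, $(Q-e^\epsilon Q')_+$ and $(e^{-\epsilon}Q'-Q)_+$ each have mass at most $\delta$. For kernels on standard Borel spaces, $\varphi$ can be chosen jointly measurable.

The third lemma is an $L^2$ relative of the max-information bound of Rogers et al. (2016).

**Lemma 5.** *Let $Q(\cdot\mid U)$ be private in a block $U$ of $r\le\epsilon^{-2}$ records, and let $\bar Q=E_0Q(\cdot\mid U)$. There is $\rho(z,U)\ge0$ such that $E_0\rho(z,U)=1$ and $E_0\rho(z,U)^2\le C$ for every $z$, and*
$$\big\{E_0\|Q(\cdot\mid U)-\rho(\cdot,U)\bar Q\|_1^2\big\}^{1/2}\le Cr\delta.$$

*Proof.* Let $Q^{(j)}$ be the law of the message given the first $j$ records. By averaging, $Q^{(j)}$ and $Q^{(j-1)}$ satisfy the privacy inequality in both directions. Take $\varphi_j$ from (6), and let $\bar\varphi_j$ be its average over record $j$. Averaging (6) gives $\int|\bar\varphi_j-1|\,dQ^{(j-1)}\le2\delta$.

Hence $\psi_j=\varphi_j/\bar\varphi_j\in[e^{-2\epsilon},e^{2\epsilon}]$ satisfies $\|Q^{(j)}-\psi_jQ^{(j-1)}\|_1\le17\delta$. Over record $j$, it has mean one and second moment at most $1+41\epsilon^2$. So $\rho=\prod_j\psi_j$ has the stated moments. Finally,
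$$Q^{(r)}-\rho\bar Q=\sum_{j=1}^r\Big(\prod_{i>j}\psi_i\Big)\big(Q^{(j)}-\psi_jQ^{(j-1)}\big).$$
For the $j$th term, condition on the first $j$ records and apply Minkowski's integral inequality. Its total variation mass has $L^2$ norm at most $C\delta$. ∎

### S.5 Proof of Lemma 2

Fix a private kernel $Q$ and an admissible $g$. Put $\mathcal E=n^2p^{-k-2}$. Since $\epsilon\ge1/p$, each of the three claimed bounds dominates $\mathcal E$. Condition 3 makes all the errors involving $\delta$ below $O(\mathcal E)$.

*Step 1: a representation of gradients.* Define
$$\Phi(\beta)=\big(ja_j\beta^{\otimes(j-1)}\big)_{j\ge k},\qquad\text{so that}\qquad|\langle\Phi(\beta),\Phi(\beta')\rangle|\le C|t|^{k-1}.$$
For $\phi\in L^2(P_0)$, let $S_j^\theta$ be the normalized symmetric Hermite coefficient tensors of $x\mapsto H^{-1}\sum_h\phi(x,h)c_\theta(h)$. Then
$$E_0(\phi L_\beta)=E_0\phi+\sum_{j\ge k}a_j\langle S_j^\theta,\beta^{\otimes j}\rangle,\qquad\sum_j\|S_j^\theta\|^2\le E_0\phi^2.$$
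The differentiated series converges uniformly. View $S_j^\theta$ as a $p\times p^{j-1}$ matrix, and concatenate these matrices into an operator $S^\theta$. For every $e\perp\beta$,
$$e^T\nabla E_0(\phi L_\beta)=e^TS^\theta\Phi(\beta),\qquad\|S^\theta\|_{HS}^2\le E_0\phi^2,\qquad S^\theta=\partial_\theta S^{\theta-\pi/2}.\tag{7}$$
The last identity holds because $S^\theta$ is linear in $c_\theta$.

*Step 2: removing one record.* This step is a form of the score attack of Cai, Wang and Zhang (2023). The score of the message is
$$m_\beta(z)=E\Big\{\sum_i\nabla\log L_\beta(W_i)\,\Big|\,Z=z\Big\}.$$
It is orthogonal to $\beta$ and does not depend on the hidden phase. Also $E\|m_\beta\|^4\le Cn^4p^2$. Put
$$M=np^{k+2},\qquad\bar m=m_\beta1(\|m_\beta\|\le M),\qquad\bar J=\int g\,E\|\bar m\|^2d\sigma.$$
Then $\int gJ\,d\sigma\le\bar J+C\mathcal E$, and $E\|\bar m\|^2=\sum_iE\langle\nabla\log L_\beta(W_i),\bar m(Z)\rangle$.

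Let $Q_i(\cdot\mid W_{-i})$ be the mechanism with record $i$ replaced by a fixed value. By (6), we may replace $Q$ in the $i$th term by $\varphi Q_i$, with error at most $C\delta M\sqrt p$. Apply (7) to $\phi=\varphi-1$, as a function of $W_i$. This yields operators $S^\theta(z,W_{-i})$, free of $\beta$, with $\|S^\theta\|_{HS}\le2\epsilon$ and
$$\bar J\le\sum_iT_i+C\mathcal E,\qquad T_i=\int g\,E_\theta E_0\Big\{L_\beta(W_{-i})\int\langle S^\theta\Phi,\bar m\rangle\,dQ_i\Big\}d\sigma.\tag{8}$$
Privacy also gives
$$\int g\,E_\theta E_0\Big\{L_\beta(W_{-i})\int\|\bar m\|^2dQ_i\Big\}d\sigma\le e^\epsilon\bar J+\delta M^2\le C(\bar J+\mathcal E).\tag{9}$$

*Step 3: parts (i) and (ii).* By Cauchy–Schwarz and (9), $|T_i|\le C\epsilon(\bar J+\mathcal E)^{1/2}$. Solving (8) for $\bar J$ proves (i). Under the assumptions of (ii), Lemma 4 with $\Psi=\Phi$ and Lemma 3 improve this to
$$|T_i|\le C\epsilon p^{-(k-1)/4}(\bar J+\mathcal E)^{1/2},$$
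which proves (ii).

*Step 4: integration by parts in the phase.* Now let $\theta$ be uniform. Put
$$r_0=\lfloor\min(n,\epsilon^{-2},p/\log^2p)\rfloor.$$
Partition $W_{-i}$ into at most $2n/r_0$ blocks of size at most $r_0$. For a block $U$, let $r$ be its size and $V$ the remaining records of $W_{-i}$. By (7), integration by parts on the circle, and the product rule,
$$T_i=-\sum_U\int g\,E_\theta E_0\Big\{L_\beta(V)\,\partial_\theta L_\beta(U)\int\langle S^{\theta-\pi/2}\Phi,\bar m\rangle\,dQ_i\Big\}d\sigma.$$

For fixed $V$, use Lemma 5 to replace $Q_i$ by $\rho\,\bar Q(\cdot\mid V)$. To control the error, note that $|\partial_\theta L_\beta(U)|\le rL_\beta(U)$. Moreover, (5) and Lemma 3 give
$$E_0\Big\{\int gL_\beta(W_{-i})\,d\sigma\Big\}^2\le\langle\!\langle e^{nt^2}\rangle\!\rangle\le C.\tag{10}$$
By Cauchy–Schwarz, the error is at most $CMr^2\delta$ per block. Its sum over all blocks and all $i$ is $O(\mathcal E)$.

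Let $E_U$ integrate only $U$, under $P_0^r$, with $(z,V)$ fixed. Define
$$\Gamma_\beta=E_U\{\rho\,\partial_\theta L_\beta(U)\,S^{\theta-\pi/2}\}\Phi(\beta),\qquad D_\beta=E_U\{\rho L_\beta(U)\}.$$
Let $\mathsf M$ be the measure
$$g(\beta)L_\beta(V)\,\sigma(d\beta)\,\frac{d\theta}{2\pi}\,P_0(dV)\,\bar Q(dz\mid V).$$
After the replacement, the block contributes $-\int\langle\Gamma_\beta,\bar m\rangle\,d\mathsf M$ to $T_i$.

*Step 5: bounding one block.* We need three estimates.

First, $\Gamma_\beta=\tilde S\{\Phi(\beta)\otimes\partial_\theta L_\beta\}$, where $\partial_\theta L_\beta$ is viewed as an element of $L^2(P_0^r)$. The operator $\tilde S$ is free of $\beta$, and
$$\|\tilde S\|_{HS}^2=E_U\big(\rho^2\|S^{\theta-\pi/2}\|_{HS}^2\big)\le C\epsilon^2.$$
Differentiating the $r$th power of (5) in both phases gives $\langle\partial_\theta L_\beta,\partial_\theta L_{\beta'}\rangle=r\kappa(1+\kappa)^{r-1}$. Since $3n\le p/64$, Lemmas 4 and 3 imply
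$$\int\|\Gamma_\beta\|^2d\mathsf M\le C\epsilon^2r\,\langle\!\langle t^{4k-2}e^{3nt^2}\rangle\!\rangle^{1/2}\le C\epsilon^2r\,p^{-(2k-1)/2}.\tag{11}$$

Second, undoing the replacement by Lemma 5 and (10), and then using (9),
$$\int D_\beta\|\bar m\|^2d\mathsf M\le C(\bar J+\mathcal E)+CM^2r\delta\le C(\bar J+\mathcal E).\tag{12}$$

Third, $D_\beta$ is rarely small. We have $D_\beta-1=\langle\rho,L_\beta-1\rangle$ in $L^2(P_0^r)$, and
$$|\langle L_\beta-1,L_{\beta'}-1\rangle|=|(1+\kappa)^r-1|\le rt^2e^{rt^2}.$$
Apply Lemma 4 with $\Psi=(L_\beta-1)^{\otimes s}$, $S=\rho^{\otimes s}$ and $s=\lceil\log p\rceil$. For large $p$ we have $2sr+n\le p/64$. Markov's inequality and Lemma 3 then give
$$\mathsf M(D_\beta<1/2)\le C^s\langle\!\langle(rt^2)^{2s}e^{(2sr+n)t^2}\rangle\!\rangle^{1/2}\le(Crs/p)^s\le(C/\log p)^{\log p}.$$
This is smaller than any fixed power of $p$. On this event $\|\Gamma_\beta\|\le CrD_\beta\le Cr$ and $\|\bar m\|\le M$. Its total contribution to (8) is therefore $O(\mathcal E)$.

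On the event $D_\beta\ge1/2$, use Cauchy–Schwarz with (11) and (12). Summing over records and blocks,
$$\bar J\le C\,\frac{n^2}{r_0}\big\{\epsilon^2r_0p^{-(2k-1)/2}\big\}^{1/2}(\bar J+\mathcal E)^{1/2}+C\mathcal E.$$
Thus $\bar J\le Cn^4\epsilon^2r_0^{-1}p^{-(2k-1)/2}+C\mathcal E$. Since $n/r_0\le C(1+n\epsilon^2)\log^2p$, part (iii) follows. ∎

### S.6 Lower bounds in Theorems 1–3

A protocol that meets Definition 1 has Bayes risk at most one in the corresponding experiment. Hence $E(\widehat\beta^T\beta)^2\ge1/2$, which forces $\mathrm{pr}(|\widehat\beta^T\beta|\ge1/2)\ge1/3$.

If $n=1$, each record in the heterogeneous experiment has law $P_0$. The transcript is then independent of $\beta$, so $E(\widehat\beta^T\beta)^2=1/p$ and $K_{\rm het}=\infty$.

All the other lower bounds are $O(p^{k+3})$, so we may assume $K\le p^{k+4}$. The last two terms of Lemma 1 then tend to zero, both for $B=p/16$ and for $B=\sqrt p$. For either choice,
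$$K\ge c\,pB/\mathcal J(B).$$

- With $B=p/16$, Lemma 2(i) gives $K_{\rm het}\ge K_{\rm hom}\ge cp^2/(n^2\epsilon^2)$ for every $n$. This proves the lower bound of Theorem 3, and those of Theorems 1 and 2 when $k=1$.
- With $B=\sqrt p$ and $k\ge2$, Lemma 2(ii) gives $K_{\rm hom}\ge cp^{k/2+1}/(n^2\epsilon^2)$.
- With $B=\sqrt p$ and $k\ge2$, Lemma 2(iii) gives $K_{\rm het}\ge cp^{k+1}/\{n^3\epsilon^2(1+n\epsilon^2)\log^2p\}$. ∎
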